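# MINIMAL INFORMATION FOR THE STABILITY OF STOCHASTIC PROGRAMS: COUNTING TEST FUNCTIONS

Claude

*Autonomous unpublished manuscript*

We study how much must be known about a perturbed probability distribution in order to control the optimal value of a stochastic program. Decisions range over a compact convex subset of $\mathbb R^m$. The integrand takes values in $[0,1]$ and is lower semicontinuous and quasiconvex in the decision, as for convex chance constraints. For each distribution $\mu$ and each $\delta>0$, we find $O(\varepsilon^{-2m-\delta})$ test functions with values in $[0,1]$ whose expectations control the optimal value, up to $\varepsilon$, under every perturbation of $\mu$. The constant depends only on $m$ and $\delta$, although the minimal information metric of Rachev and Römisch may be the total variation distance. Conversely, a linear model with two rows needs at least a constant times $\varepsilon^{-m}$ such functions. The worst-case exponent is exactly $m$ for optimal values within a sufficiently large fixed multiple of $\varepsilon$ of 1. In general, a factor of two remains open. A bound with exponent $m(m+1)$ covers expectation constraints and mixed-integer recourse with bounded costs and a bounded number of integer choices. The proofs rest on an extension of the cutting lemma from hyperplanes to convex sets.

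*MSC subject classification.* Primary: 90C15, 90C31, 52A35, 60B10.
*Key words.* Stochastic programming, quantitative stability, probability metrics, chance constraints, mixed-integer recourse, cuttings.

**1. Introduction.** The probability distribution in a stochastic program is rarely known exactly, and it usually has to be replaced before the program can be solved. One would therefore like to know which features of the distribution the optimal value depends on. We first consider programs of the form

$$v(\mu):=\min\Big\{\int_\Xi f(\xi,x)\,\mu(d\xi):\ x\in X\Big\}. \tag{1}$$

Throughout, $X\subset\mathbb R^m$ is nonempty, compact and convex, $\Xi\subseteq\mathbb R^s$ is closed, and $\mu$ belongs to the set $\mathcal P(\Xi)$ of Borel probability measures on $\Xi$. We write $S(\mu)$ for the solution set, $\mu g$ for $\int g\,d\mu$, and $\chi$ for characteristic functions.

We call $f:\Xi\times X\to[0,1]$ *admissible* if it is a normal integrand (Rockafellar and Wets 1998, Chapter 14) and each $f(\xi,\cdot)$ has convex sublevel sets. The basic instance is $f(\xi,x)=1-\chi_{H(x)}(\xi)$ with $H(x)=\{\xi:T(\xi)x\ge h(\xi)\}$. Note that the objective in (1) need not be quasiconvex or continuous.

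A class $\mathcal G$ of Borel functions from $\Xi$ to $[0,1]$, which we call *test functions*, defines the pseudometric

$$d_{\mathcal G}(\mu,\nu):=\sup_{g\in\mathcal G}|\mu g-\nu g|.$$

Rachev and Römisch (2002) based their stability theory on the class $\mathcal F$ of all $f(\cdot,x)$ with $x$ in a neighbourhood of the solution set. They called $d_{\mathcal F}$ the *minimal information (m.i.) metric*, bounded it by canonical metrics, and derived rates of convergence from entropy conditions on $\mathcal F$. However, this metric can contain far more information than the optimal value uses.

EXAMPLE 1.1. Let $X$ be the unit disc and $\Xi=[0,1]$. Let the sequence $(U_i)$ list every finite union of closed rational subintervals of $\Xi$ infinitely often. Put $a_i=(\cos(1/i),\sin(1/i))$ and $r_i=\sup_{j\ne i}\langle a_i,a_j\rangle\in(0,1)$, and let

$$H(x)=\{\xi:\ \langle a_i,x\rangle\le r_i+\chi_{U_i}(\xi)\text{ for all }i\}.$$

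The program $\min\{-x_1:x\in X,\ \mu(H(x))\ge p\}$ with $p\in(0,1)$ has the unique solution $(1,0)$ for every $\mu$. On the other hand, $a_i\to(1,0)$ and $H(a_i)=U_i$. Hence the m.i. metric is the total variation distance, whichever neighbourhood is chosen. The use of disjoint caps follows Feldman (2016).

We therefore ask how small the information can be made. Given $\mu$ and $\varepsilon$, what is the least number of test functions such that

$$|v(\mu)-v(\nu)|\le\varepsilon+d_{\mathcal G}(\mu,\nu)\qquad\text{for all }\nu\in\mathcal P(\Xi)? \tag{2}$$

The m.i. metric cannot answer this question. If $\mu$ is Lebesgue measure in Example 1.1, then $d_{\mathcal G}$ tends to zero almost surely along the empirical measures for each finite $\mathcal G$, while $d_{\mathcal F}$ stays equal to 1.

Our answer has three parts. *First*, for admissible integrands, (2) holds with

$$\#\mathcal G\le C_\delta\,\varepsilon^{-m-\delta}(1+\alpha/\varepsilon)^m,\qquad \alpha:=1-v(\mu), \tag{3}$$

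where $C_\delta$ depends only on $m$ and $\delta>0$ (Theorem 3.2). The number of constraint rows, the dimension $s$ and the size of $X$ play no role. *Second*, a polynomial bound persists for programs with expectation constraints and for minima of finitely many admissible integrands (Theorem 3.4). *Third*, a linear model with two rows needs at least a constant times $\varepsilon^{-m}$ test functions, even if $d_{\mathcal G}$ in (2) is multiplied by a fixed constant (Theorem 3.6). Thus the worst-case exponent for admissible integrands lies between $m$ and $2m$. We determine it only when $\alpha$ is of order $\varepsilon$.

Earlier work gives finiteness without a uniform bound. A finite class satisfying (2) exists by the compactness argument of Wald (1949); see also Artstein and Wets (1995). Polynomial bounds for linear chance constraints follow from brackets for half-spaces (Chazelle and Friedman 1990, Braverman et al. 2021), but they grow with the number of rows. Henrion and Römisch (2022) use the m.i. metric itself for scenario generation.

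A parallel line of research treats independent sampling. It relies on Vapnik–Červonenkis dimension (Lam and Li 2021), on Lipschitz or convexity assumptions (Carmon et al. 2023, Cheng et al. 2026), or on Helly's theorem (Calafiore 2010, Campi and Garatti 2011). The last two papers are closest to ours, because their bounds do not depend on the number of rows either. They exploit the sampling mechanism and give no estimate for a prescribed perturbation $\nu$. To our knowledge, no bound for (2) in terms of $m$ and $\varepsilon$ alone was known.

Section 2 contains the geometric results. In §3 we derive the stability theorems and the lower bound, and in §4 we apply them to dependent samples. The letters $C$ and $C_\delta$ denote constants that depend only on $m$, respectively on $m$ and $\delta$, and may change from line to line.

**2. Cuttings for families of convex sets.** A hyperplane *crosses* a set if it meets the set without containing it. A relatively open convex set that is not crossed by the boundary of a closed half-space is either contained in that half-space or disjoint from it. Besides the theorems of Helly and Carathéodory, we use the following results (see Matoušek 2002).

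(T1) *Cutting lemma* (Chazelle and Friedman 1990; for weights, Matoušek 1991). Given finitely many weighted hyperplanes and $r\ge1$, one can cover $\mathbb R^m$ by at most $Cr^m$ relatively open convex sets, each crossed by at most the fraction $1/r$ of the total weight.

(T2) *Centerpoints.* The convex hull of any $n\ge1$ points of $\mathbb R^m$, repetitions allowed, contains a point $y$ such that each closed half-space containing $y$ contains at least $n/(m+1)$ of the points.

(T3) *Vapnik–Červonenkis approximation.* Let $\lambda$ be a finitely supported probability measure on $\mathbb R^m$, $T\in\mathbb N$ and $\eta>0$. There is a list of $n\le n(m,T,\eta)$ points of its support whose empirical measure differs from $\lambda$ by at most $\eta$ on each intersection of at most $T$ closed half-spaces.

(T4) *Fractional Helly theorem* (Kalai 1984, Eckhoff 1985). Suppose that $m+1$ independent draws from a distribution on finitely many convex sets in $\mathbb R^m$ have empty intersection with probability at most $\beta$. Then some point lies in a random set with probability at least $1-\beta^{1/(m+1)}$. (This weighted form follows from the usual one by repeating sets and passing to the limit.)

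We also need the following separation fact.

(S) If compact convex sets $Q_1,\dots,Q_k\subseteq X$ have no common point, then there are closed half-spaces $G_i\supseteq Q_i$ with no common point in $X$.

To see this, successively separate $Q_i$ strictly from $X\cap G_1\cap\dots\cap G_{i-1}\cap Q_{i+1}\cap\dots\cap Q_k$. If one of these two sets is empty, use a half-space that misses $X$ or contains $X$.

A *family* is a measurable map $\omega\mapsto Q(\omega)$, with finitely many values, from an atomless finite measure space $\Omega$ to the compact convex subsets of $X$. Empty values are allowed. We write $|A|$ for the measure of $A\subseteq\Omega$ and put

$$I(x):=\{\omega:x\in Q(\omega)\},\qquad M(x):=\{\omega:x\notin Q(\omega)\}\qquad(x\in X).$$

Only finitely many different sets $M(x)$ occur. We seek a short list of large subsets of $\Omega$ such that every $M(x)$ contains one of them. The inclusion has to be exact, since a perturbed distribution may concentrate on any exceptional set.

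An *enlargement* assigns to each $\omega$ a finite, possibly empty, list of closed half-spaces containing $Q(\omega)$. The assignment is again measurable with finitely many values. Its *size* is the integral over $\Omega$ of the length of the list. Intersecting $X$ with the listed half-spaces gives a family $P(\omega)\supseteq Q(\omega)$, with associated sets $I_P(x)$ and $M_P(x)\subseteq M(x)$.

LEMMA 2.1. *Let an enlargement have size at most $b$, and let $0<\eta\le b$. There are at most $C(b/\eta)^m$ sets $A\subseteq\Omega$ such that, for each $x\in X$, one of them satisfies $A\subseteq M_P(x)$ and $|A|\ge|M_P(x)|-\eta$.*

PROOF. Weight the boundary of each half-space by the measure of the set of $\omega$ that list it, and apply (T1) with $r=b/\eta$. For each cell $\Delta$ put $A=\{\omega:P(\omega)\cap\Delta=\emptyset\}$. If $x\in\Delta\cap X$, then $A\subseteq M_P(x)$. Each $\omega\in M_P(x)\setminus A$ lists a half-space whose boundary crosses $\Delta$, so these $\omega$ have measure at most $\eta$. □

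The next lemma replaces arbitrary convex sets by polyhedra of bounded total complexity.

LEMMA 2.2. *For each $\eta\in(0,1]$ there is $B=B(m,\eta)\ge1$ with the following property. If $|M(x)|\ge\theta>0$ on $X$, then some enlargement of size at most $B\theta$ satisfies $|M_P(x)|\ge(1-\eta)\theta$ on $X$.*

PROOF. We first construct an enlargement $P_0$ of size $\theta$ with $|M_{P_0}(x)|\ge\theta/(m+1)$ on $X$. Suppose that one half-space has been assigned to each $\omega$ in a set of measure less than $\theta$. The values that $Q$ takes with positive measure on the remaining set have no common point, since such a point would have $|M(x)|<\theta$. By Helly's theorem, some $k\le m+1$ of these values have no common point.

Choose $k$ subsets of the remaining set, of equal measure $t$, on which $Q$ takes these values, and assign to them the half-spaces from (S). Take $t$ as large as possible, subject to the total assigned measure being at most $\theta$. This step increases the size by $kt$ and each $|M_{P_0}(x)|$ by at least $t$. It either exhausts a value of $Q$ or brings the size to $\theta$. Hence finitely many steps produce $P_0$.

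Put $\gamma=1/(2m+2)$. Apply Lemma 2.1 to $P_0$ with tolerance $\gamma\theta$ and pass to subsets. We obtain at most $D=D(m)$ sets $A$ of measure exactly $\gamma\theta$ such that each $M_{P_0}(x)$ contains one of them.

We now prove the lemma for $\eta=(1-\gamma)^j$ by induction on $j$. The case $j=0$ is trivial. For each $A$, the family restricted to $\Omega\setminus A$ satisfies the hypothesis with $(1-\gamma)\theta$ in place of $\theta$. Apply the induction hypothesis, with constant $B_j$, to each of these families, and merge all the resulting lists with those of $P_0$. The merged enlargement has size at most $(1+DB_j)\theta$, and

$$|M_P(x)|\ge\gamma\theta+(1-(1-\gamma)^j)(1-\gamma)\theta=(1-(1-\gamma)^{j+1})\theta.\qquad\square$$

The constant $B$ is large. If every point lies in very few of the sets, then logarithmically many half-spaces suffice. The use of centerpoints in the next proof is borrowed from the theory of weak nets (Alon et al. 1992).

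LEMMA 2.3. *For each $\eta\in(0,1/4]$ there is $a_0=a_0(m,\eta)>0$ with the following property. If $|\Omega|\le1$ and $|I(x)|\le a_0$ on $X$, then there are at most $C(\eta^{-1}\log\eta^{-1})^m$ sets $U$ with $|U|\le2\eta$ such that each $I(x)$ is contained in one of them.*

PROOF. Let $Z\subseteq X$ be a finite set that realizes all the sets $I(x)$, and put $T=\lceil(m+1)\log(4/\eta)\rceil$. Let $\lambda$ be a probability measure on $Z$. Take $z_1,\dots,z_n$ from (T3) with tolerance $\eta/4$, where $n\le n_0(m,\eta)$. For each nonempty $J\subseteq\{1,\dots,n\}$, let $y_J\in X$ be a centerpoint of $(z_i)_{i\in J}$.

Put $a_0=2^{-n_0-1}\eta$. The $\omega$ for which $Q(\omega)$ contains some $y_J$ have measure at most $\eta/2$. We assign the empty list to them.

For any other $\omega$, start with $J=\{1,\dots,n\}$. List a closed half-space $G$ that contains $Q(\omega)$ but not $y_J$, and replace $J$ by $\{i\in J:z_i\in G\}$. By (T2), this removes at least the fraction $1/(m+1)$ of $J$. After at most $T$ steps we have $\#J\le n\eta/4$, and therefore $\lambda(P(\omega))\le\eta/2$. Altogether,

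$$\int|I_P(x)|\,\lambda(dx)\le\eta.$$

Consider the game in which one player chooses $x\in Z$, the other chooses at most $T$ containing half-spaces for each value of $Q$, and the payoff is $|I_P(x)|$. This is a finite game, since only the traces on $Z$ matter. By the minimax theorem, the second player has a mixed strategy with payoff at most $\eta$ for all $x\in Z$.

Split each level set of $Q$ in the proportions of this strategy. The result is a single enlargement of size at most $T$ with $|I_P(x)|\le\eta$ on $Z$. The complements of the sets that Lemma 2.1 provides for the points of $Z$ have the required properties. □

PROPOSITION 2.4. *Let $\delta>0$ and $0<a\le w$. If $|\Omega|\le w$ and $|I(x)|\le a$ on $X$, then there are at most $C_\delta(w/a)^{m+\delta}$ sets $U$ with $|U|\le C_\delta a$ such that each $I(x)$ is contained in one of them.*

PROOF. Fix $\eta=\eta(m,\delta)$ so small that the number in Lemma 2.3 is at most $(2\eta)^{-m-\delta}$. Let $k\ge0$ be the least integer with $(2\eta)^kw<a/a_0$.

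If $i<k$ and $|U|\le(2\eta)^iw$, then Lemma 2.3 applies to the family restricted to $U$, after the measure is divided by $(2\eta)^iw$. It yields subsets of $U$ of measure at most $(2\eta)^{i+1}w$, and each $I(x)\cap U$ lies in one of them. Starting from $\Omega$ and repeating this $k$ times, we obtain at most $(2\eta)^{-k(m+\delta)}$ sets of measure less than $a/a_0$. Finally, $(2\eta)^{-k}\le a_0w/(2\eta a)$ if $k\ge1$. □

We next show that the points which nearly minimize $|M(x)|$ fall into few groups. The proof combines the sampling lemma (Gärtner and Welzl 2001) with the counting argument of Clarkson and Shor (1989). The conclusion resembles the packing bound of Haussler (1995).

LEMMA 2.5. *Let $\eta\in(0,1)$, assume that $|M(x)|\ge1-\eta$ on $X$, and put $Y=\{x\in X:|M(x)|\le1+\eta\}$. There are at most $C\eta^{-m}$ points $x_i\in Y$ such that each $x\in Y$ satisfies $|M(x)\triangle M(x_i)|\le(16m+4)\eta$ for some $i$.*

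PROOF. For a finite list $R$ in $\Omega$, let $z(R)$ be the lexicographically least point of $X\cap\bigcap_{\omega\in R}Q(\omega)$, whenever this set is nonempty. The points of $X$ that precede $z(R)$ form a convex set. Helly's theorem, applied to this set and the $Q(\omega)$, gives a sublist $R_0$ of length at most $m$ with $z(R_0)=z(R)$.

Fix any finite list $R$ and $k>0$. Call a point a *$k$-vertex* of $R$ if it equals $z(R')$ for some sublist $R'$ and lies outside $Q(\omega)$ for at most $k$ entries of $R$. Keep each entry independently with probability $p=m/(m+k)$. A given $k$-vertex is the value of $z$ on the kept list whenever its $R_0$ is kept and the entries that miss it are dropped. This has probability at least $p^m(1-p)^k\ge(p/e)^m$. Hence $R$ has at most $e^m(1+k/m)^m$ $k$-vertices.

Now let $R$ be a Poisson process on $\Omega$ with intensity measure $|\cdot|/\eta$. For $x\in Y$ put $R_x=R\cap I(x)$ and $z_x=z(R_x)$. Every entry $\omega$ of $R_x$ with $z(R_x\setminus\omega)\notin Q(\omega)$ belongs to the sublist $R_0$ of $R_x$, so there are at most $m$ such entries. The Mecke formula (Last and Penrose 2017, Theorem 4.1) gives

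$$\eta^{-1}\,\mathbb E\,|M(z_x)\setminus M(x)|=\mathbb E\,\#\{\omega\in R_x:z(R_x\setminus\omega)\notin Q(\omega)\}\le m.$$

Moreover, $\mathbb E\,\#(R\cap M(x))\le2/\eta$. By Markov's inequality, with probability at least $1/2$ the point $z_x$ is an $(8/\eta)$-vertex of $R$ and $|M(z_x)\setminus M(x)|\le4m\eta$. Since $|M(x)|-|M(z_x)|\le2\eta$, this event implies $|M(z_x)\triangle M(x)|\le(8m+2)\eta$.

Choose a maximal set of points $x_i\in Y$ with $|M(x_i)\triangle M(x_j)|>(16m+4)\eta$ for $i\ne j$. For some realization of $R$, the above event holds for at least half of them. The corresponding points $z_{x_i}$ are distinct $(8/\eta)$-vertices, which gives the bound. □

The main step combines these facts. A point that is not nearly minimal can be dealt with once and for all, so the large constant of Lemma 2.2 does not accumulate. On the convex hull of a group of nearly minimal points, Proposition 2.4 applies.

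PROPOSITION 2.6. *Let $\delta>0$ and $\varepsilon\in(0,1]$. If $|M(x)|\ge\theta>0$ on $X$, then there are at most $C_\delta\varepsilon^{-2m-\delta}$ sets $A$ with $|A|\ge(1-\varepsilon)\theta$ such that each $M(x)$ contains one of them.*

PROOF. By scaling we may take $\theta=1$. Let $\eta>0$ be small, and let $P$ be the enlargement from Lemma 2.2. Then $|M_P(x)|\ge1-\eta$ on $X$. We distinguish two kinds of points.

(a) Let $|M_P(x)|>1+\eta$. By Lemma 2.1, $M(x)$ contains one of at most $D=D(m,\eta)$ sets of measure at least 1.

(b) Let $|M_P(x)|\le1+\eta$. Apply Lemma 2.5 to the family $P$, and put $\rho=(16m+4)\eta$. For each $i$, let $Z_i$ be a finite set of points of kind (b) that realizes exactly those sets $M_P(x)$ of kind (b) with $|M_P(x)\triangle M_P(x_i)|\le\rho$. Put $X_i=\operatorname{conv}Z_i$.

Each $y\in X_i$ is a convex combination of $m+1$ points of $Z_i$, and a convex set that misses $y$ misses one of these points. Hence $|M_P(y)\setminus M_P(x_i)|\le(m+1)\rho$. Since $|M_P(x_i)|-|M_P(y)|\le2\eta$, it follows that

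$$|M_P(x_i)\cap I_P(y)|\le(m+1)\rho+2\eta=:a\qquad(y\in X_i).$$

For $\eta$ so small that $a\le2$, apply Proposition 2.4 on $X_i$ to the family $P(\omega)\cap X_i$, $\omega\in M_P(x_i)$, with $w=2$ and with $\delta/2$ in place of $\delta$. Form all the sets $M_P(x_i)\setminus U$. For some $C_1=C_1(m,\delta)$, there are at most $C_1\eta^{-2m-\delta/2}$ of them, each has measure at least $1-C_1\eta$, and each $M(x)$ of kind (b) contains one of them.

Put $q=C_1\eta$. Now fix $\eta=\eta(m,\delta)$ so small that, in addition, $q\le1/2$ and $C_1\eta^{-2m-\delta/2}\le q^{-2m-\delta}=:\Lambda$. Shrink the sets from (b) to measure exactly $1-q$. On the complement of each of them, the restricted family satisfies the hypothesis of the proposition with $\theta=q$.

Suppose that $N_k$ sets suffice for all families when $\varepsilon=q^k$. We can take $N_0=1$. Join each set from (b) with each of the at most $N_k$ sets for its complement. The unions have measure at least $1-q+(1-q^k)q=1-q^{k+1}$. Together with the sets from (a), this shows that we can take $N_{k+1}=D+\Lambda N_k$. As $\Lambda\ge2$, induction gives $N_k+D\le(1+D)\Lambda^k$. It remains to choose the least $k$ with $q^k\le\varepsilon$. □

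THEOREM 2.7. *Let $\delta>0$, $\varepsilon\in(0,1]$ and $\alpha\in[0,1]$. If $|\Omega|=1$ and $|I(x)|\le\alpha$ on $X$, then there are at most $C_\delta\varepsilon^{-m-\delta}(1+\alpha/\varepsilon)^m$ sets $A$ with $|A|\ge1-\alpha-\varepsilon$ such that each $M(x)$ contains one of them.*

PROOF. Apply Proposition 2.4 with $w=1$ and $a=\max\{\alpha,\varepsilon\}$. For each resulting $U$, put $\theta=|U|-\alpha\le C_\delta a$. If $\theta\le\varepsilon$, take $A=\Omega\setminus U$. Otherwise, note that $|M(x)\cap U|\ge\theta$ on $X$. Apply Proposition 2.6 to the family restricted to $U$, with accuracy $\varepsilon/\theta$, and join each resulting set with $\Omega\setminus U$. All sets obtained have measure at least $1-\alpha-\varepsilon$. Their number is at most $C_\delta a^{-m-\delta}(a/\varepsilon)^{2m+\delta}$. □

REMARK 2.8. Suppose that no point lies in more than $k$ of $n$ given compact convex sets, and let $r\ge1$. Theorem 2.7 splits $\mathbb R^m$ into at most $C_\delta r^{m+\delta}(1+kr/n)^m$ parts, not necessarily convex, each meeting at most $k+n/r$ of the sets. For $k\le n/r$ this is, up to $\delta$, the bound (T1) for hyperplanes.

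For models with constraints we need a version in which each set $A$ is compared with a single point.

PROPOSITION 2.9. *Let $0<\eta\le|\Omega|$. There are at most $C(|\Omega|/\eta)^{m(m+1)}$ pairs $(A,z)$, with $A\subseteq\Omega$, $z\in X$ and $|M(z)\setminus A|\le\eta$, such that each $M(x)$ contains one of the sets $A$.*

PROOF. We may assume $|\Omega|=1$. Call a tuple in $\Omega^{m+1}$ *empty* if its sets have no common point. For each empty tuple choose half-spaces by (S), depending only on the values of $Q$, and weight their boundaries by the product measure. The total weight is at most $m+1$. Apply (T1) with $r=(m+1)\eta^{-m-1}$.

Let $\Delta$ be a cell that meets $X$, and put $U=\{\omega:Q(\omega)\cap\Delta\ne\emptyset\}$. Every empty tuple in $U^{m+1}$ has a hyperplane that crosses $\Delta$, since otherwise $\Delta$ would lie in all its half-spaces. These tuples therefore have measure at most $\eta^{m+1}$. If $|U|>\eta$, then (T4) gives $z\in X$ with $|M(z)\cap U|\le\eta$. If $|U|\le\eta$, any $z\in X$ has this property. The set $A=\Omega\setminus U$ is contained in $M(x)$ for all $x\in\Delta\cap X$. □

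**3. Quantitative stability.** We first pass from integrands to families. Let $f$ be admissible, and let $\mathcal B_l$ consist of the nonempty intersections of $X$ with closed dyadic cubes of side $2^{-l}$. For $u\in[0,1]$ put

$$Q^l(\xi,u):=\operatorname{conv}\bigcup\Big\{B\in\mathcal B_l:\min_{B}f(\xi,\cdot)\le u\Big\},\qquad f^l(\xi,x):=\int_0^1\big(1-\chi_{Q^l(\xi,u)}(x)\big)\,du. \tag{4}$$

The minima are measurable in $\xi$ (Rockafellar and Wets 1998, Theorem 14.37), so $Q^l$ is measurable with finitely many values. If $f$ is a finite convex combination or a finite minimum of admissible integrands, then $f^l$ denotes the same combination or minimum of their approximations.

LEMMA 3.1. *Let $f_0,\dots,f_d$ be integrands of this kind, $\mu\in\mathcal P(\Xi)$ and $\eta>0$. Then $f_j^l\le f_j$. Moreover, there is an $l$ such that each $z\in X$ admits a point $z'\in X$ with $\mu f_j(\cdot,z')\le\mu f_j^l(\cdot,z)+\eta$ for all $j$.*

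PROOF. The sets $Q^l(\xi,u)$ decrease with $l$. They contain the closed convex set $\{x:f(\xi,x)\le u\}$ and lie within distance $\sqrt m\,2^{-l}$ of it, and they are empty if it is empty. Hence $f^l_j\uparrow f_j$ pointwise.

By Fatou's lemma, $z\mapsto\mu f_j^l(\cdot,z)$ is lower semicontinuous. For each $z'$, the set

$$\{z\in X:\ \mu f_j^l(\cdot,z)>\mu f_j(\cdot,z')-\eta\text{ for all }j\}$$

is therefore open in $X$. It increases with $l$ and contains $z'$ for large $l$. Finitely many such sets cover $X$, and we take the largest $l$ that occurs. □

**3.1. Quasiconvex and chance-constrained models.** We can now prove the first stability result.

THEOREM 3.2. *Let $f$ be admissible, or a finite convex combination of admissible integrands. Let $\mu\in\mathcal P(\Xi)$, $\varepsilon\in(0,1]$ and $\delta>0$. Then there is a class $\mathcal G$ of test functions that satisfies* (2) *and* (3). *In particular, $\#\mathcal G\le C_\delta\varepsilon^{-2m-\delta}$.*

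PROOF. Write $f=\sum_{k=1}^K\lambda_kf_k$, and take $l$ from Lemma 3.1, applied to $f$ with $\eta=\varepsilon/2$. Equip $\Omega=\Xi\times[0,1]\times\{1,\dots,K\}$ with the product of $\mu$, Lebesgue measure and the weights $\lambda_k$. The sets (4) of the $f_k$ form a family on $\Omega$ with

$$|M(x)|=\mu f^l(\cdot,x)\ge v(\mu)-\varepsilon/2.$$

Apply Theorem 2.7 with $\min\{1,\alpha+\varepsilon/2\}$ and $\varepsilon/2$ in place of $\alpha$ and $\varepsilon$. For each resulting set $A$ define

$$g_A(\xi):=\sum_k\lambda_k\int_0^1\chi_A(\xi,u,k)\,du.$$

Then $\mu g_A=|A|\ge v(\mu)-\varepsilon$. If $A\subseteq M(x)$, then $g_A\le f^l(\cdot,x)\le f(\cdot,x)$ at every point of $\Xi$.

Let $\mathcal G$ consist of the $g_A$ and of $f(\cdot,x_*)$ for one $x_*\in S(\mu)$. For any $\nu\in\mathcal P(\Xi)$ and $x\in X$, a suitable $A$ gives

$$\nu f(\cdot,x)\ge\nu g_A\ge v(\mu)-\varepsilon-d_{\mathcal G}(\mu,\nu).$$

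Conversely, $v(\nu)\le\nu f(\cdot,x_*)\le v(\mu)+d_{\mathcal G}(\mu,\nu)$. □

Consider next the chance-constrained program

$$v_p(\nu):=\inf\{cx:\ x\in X,\ \nu(H(x))\ge p\},$$

where $1-\chi_{H(x)}(\xi)$ is admissible and $\inf\emptyset=+\infty$. This includes linear chance constraints with any number of rows.

COROLLARY 3.3. *Let $\mu\in\mathcal P(\Xi)$, $p,\varepsilon\in(0,1)$ and $\delta>0$, and let $\tau<v_{p-2\varepsilon}(\mu)$ be a real number. There is a class $\mathcal G$ of at most $C_\delta\varepsilon^{-m-\delta}(1+p/\varepsilon)^m$ test functions such that*

$$\tau\le v_p(\nu)\le v_{p+\varepsilon}(\mu)\qquad\text{whenever }d_{\mathcal G}(\mu,\nu)\le\varepsilon.$$

PROOF. Put $X'=\{x\in X:cx\le\tau\}$. If $X'$ is empty, the first inequality is trivial. Otherwise $\max_{x\in X'}\mu(H(x))<p-2\varepsilon$. Theorem 3.2, applied on $X'$, then gives a class for which $d_{\mathcal G}(\mu,\nu)\le\varepsilon$ implies $\nu(H(x))<p$ on $X'$. For the second inequality, add $\chi_{H(x_*)}$ to the class, where $x_*$ attains $v_{p+\varepsilon}(\mu)$ if this value is finite. □

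**3.2. Expectation constraints and mixed-integer models.** Let $f_j=\min_{k=1,\dots,K}f_{jk}$ for $j=0,\dots,d$, with admissible $f_{jk}$. For $y\in\mathbb R^d$ put

$$v(\nu,y):=\inf\{\nu f_0(\cdot,x):\ x\in X,\ \nu f_j(\cdot,x)\le y_j,\ j=1,\dots,d\}.$$

Distances in this subsection refer to the maximum norm, and $\mathbf 1=(1,\dots,1)$. For $d=0$, the growth of the objective is described by

$$r_\mu(t):=\sup\{\operatorname{dist}(x,S(\mu)):x\in X,\ \mu f_0(\cdot,x)\le v(\mu)+t\}.$$

THEOREM 3.4. *For each $\mu\in\mathcal P(\Xi)$ and $\varepsilon\in(0,1]$ there is a class $\mathcal G$ of at most $C(d+1)((d+1)K/\varepsilon)^{m(m+1)}$ test functions with the following property. For every $\nu\in\mathcal P(\Xi)$ and $y\in\mathbb R^d$, and with $\gamma:=\varepsilon+d_{\mathcal G}(\mu,\nu)$,*

$$v(\mu,y+\gamma\mathbf 1)-\gamma\le v(\nu,y)\le v(\mu,y-\gamma\mathbf 1)+\gamma. \tag{5}$$

*If $d=0$, then* (2) *holds, and $\operatorname{dist}(x,S(\mu))\le\varepsilon\operatorname{diam}X+r_\mu(2\gamma)$ for all $x\in S(\nu)$.*

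PROOF. The case of a single point $X$ is trivial. Otherwise, append to $f_0,\dots,f_d$ the $2m$ deterministic admissible integrands

$$\big(\pm x_i-\min_X(\pm x_i)\big)/\operatorname{diam}X,$$

each written as a minimum of $K$ equal pieces. Let $\Omega$ be the disjoint union, over all pairs $(j,k)$, of copies of $\Xi\times[0,1]$, each carrying the product of $\mu$ and Lebesgue measure. Thus $|\Omega|=(d+1+2m)K$.

Take $l$ from Lemma 3.1 with $\eta=\varepsilon/2$. Apply Proposition 2.9, also with $\eta=\varepsilon/2$, to the family formed by the sets (4) of the $f_{jk}$. For each resulting pair $(A,z)$, let $z'$ be the point from Lemma 3.1 and put

$$g_j(\xi):=\min_k\int_0^1\chi_A(\xi,u,j,k)\,du.$$

We have

$$f_j^l(\xi,z)-g_j(\xi)\le\sum_k\int_0^1\chi_{M(z)\setminus A}(\xi,u,j,k)\,du,$$

and hence $\mu f_j(\cdot,z')\le\mu g_j+\varepsilon$. Let $\mathcal G$ consist of all the functions $g_j$ and $f_j(\cdot,z')$. Its cardinality obeys the stated bound.

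Given $x\in X$, choose a pair with $A\subseteq M(x)$. Then $g_j\le f_j(\cdot,x)$ on $\Xi$. For all $j$ and $\nu$ we obtain

$$\mu f_j(\cdot,z')\le\nu f_j(\cdot,x)+\gamma,\qquad \nu f_j(\cdot,z')\le\mu f_j(\cdot,x)+\gamma. \tag{6}$$

These inequalities give (5), which reduces to (2) for $d=0$. For the appended integrands and $\nu=\mu$, they give $\|x-z'\|\le\varepsilon\operatorname{diam}X$. Finally, if $d=0$ and $x\in S(\nu)$, then $\mu f_0(\cdot,z')\le v(\nu)+\gamma\le v(\mu)+2\gamma$. This proves the last assertion. □

REMARK 3.5. Consider a linear mixed-integer two-stage program whose data depend affinely on $\xi$ and whose total cost, after scaling, lies in $[0,1]$ on $\Xi\times X$. Suppose that the integer recourse variables range over a set of $K$ points. Fixing one of these points gives a closed convex function of $x$, possibly infinite, and its minimum with 1 is admissible. Hence Theorem 3.4 applies. The bound does not depend on the number of rows or of continuous recourse variables, and the recourse matrices may be random.

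**3.3. A lower bound for linear chance constraints.** Let $\beta\in(0,1]$ and $X=[0,1]^m$, and let $\mu$ be the uniform distribution on $\Xi=[0,1]^{m-1}\times[0,m+1]$. Write $\xi=(a,b)$ and $x=(x',x_m)$, and put

$$t_x(\xi):=b-\langle a,x'\rangle-x_m,\qquad H(x):=\{\xi\in\Xi:0\le t_x(\xi)\le\beta\},\qquad f(\cdot,x):=1-\chi_{H(x)}. \tag{7}$$

This integrand is admissible, and $\mu(H(x))=\alpha=\beta/(m+1)$ for every $x\in X$.

THEOREM 3.6. *There is $c=c(m)>0$ with the following property. Let $0<\varepsilon\le c\beta$ and $L\ge1$. Suppose that, for the model* (7), *a finite class $\mathcal G$ of test functions satisfies*

$$|v(\mu)-v(\nu)|\le\varepsilon+L\,d_{\mathcal G}(\mu,\nu)\qquad\text{for all }\nu\in\mathcal P(\Xi)\text{ with }\nu\le2\mu. \tag{8}$$

*Then $\#\mathcal G+1\ge c\,L^{-1}\varepsilon^{-m}$.*

PROOF. Put $c_0=2^{-m}/(m+1)$ and $h=32\varepsilon/c_0$. For small $c$ we have $(m+1)h\le\beta$, and thus $h\le1/2$. Define

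$$w:=2^{-m}\sum_{k=0}^m(-1)^k\binom mk\chi_{[k,k+1)},\qquad w_x(\xi):=w(t_x(\xi)/h).$$

Then $|w|\le1$ and $\int w=0$. The Fourier transform, taken with kernel $e^{-2\pi i\tau t}$, satisfies $|\hat w(\tau)|^2\le|\sin\pi\tau|^{2m}\le(\pi|\tau|)^{m-1}$.

We first show that a fixed function has little correlation with most of the $w_x$. This is the classical $L_2$ smoothing property of the Radon transform. Let $g\in L_2(\mu)$, extended by zero outside $\Xi$. The function $t\mapsto\int g(a,t+\langle a,x'\rangle)\,da$ has Fourier transform $\hat g(-\tau x',\tau)$. Plancherel's theorem in $x_m$ and the substitution $\zeta=-\tau x'$ give

$$\int_{\mathbb R^m}\Big(\int g\,w_x\,d\xi\Big)^2dx=\iint h^2|\hat w(h\tau)|^2|\tau|^{1-m}|\hat g(\zeta,\tau)|^2\,d\zeta\,d\tau\le\pi^{m-1}h^{m+1}\int g^2\,d\xi.$$

Consequently, if $x$ is uniformly distributed on $X_0=[0,1]^{m-1}\times[0,1/2]$, then

$$\mathbb E\,\big(\mu(g\,w_x)\big)^2\le\pi^{m-1}h^{m+1}\mu(g^2). \tag{9}$$

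Let $V\subset L_2(\mu)$ be the span of $\mathcal G$ and the constants, and put $\kappa=\pi^{m-1}(\#\mathcal G+1)h^m$. Summing (9) over an orthonormal basis of $V$, we find $x\in X_0$ such that the orthogonal projection $q$ of $w_x$ onto $V$ satisfies $\mu(q^2)\le\kappa h$. It suffices to show that $\kappa>c_0^2/(32L)$. Assume the contrary.

Let $\bar q$ be $q$ truncated to $[-1,1]$, so that $\mu|q-\bar q|\le\mu(q^2)\le\kappa h$. Put

$$\varphi:=w_x-\bar q-\mu(w_x-\bar q).$$

Then $\mu\varphi=0$ and $|\varphi|\le4$. Hence $\nu_\pm=(1\pm\varphi/4)\mu$ are probability measures bounded by $2\mu$. Since $w_x-q$ is orthogonal to $V$, every $g\in\mathcal G$ satisfies

$$|\mu(\varphi g)|=\big|\mu((q-\bar q)g)-\mu(q-\bar q)\,\mu g\big|\le2\kappa h.$$

Thus $L\,d_{\mathcal G}(\mu,\nu_\pm)\le L\kappa h/2\le\varepsilon/2$.

Now let $y=(x',x_m+h)\in X$ and $u=\chi_{H(x)}-\chi_{H(y)}$. The function $u$ equals $1$ where $0\le t_x<h$, equals $-1$ where $\beta<t_x\le\beta+h$, and vanishes elsewhere. Therefore $\mu u=0$, $\mu(u^2)\le h$ and $\mu(w_xu)=c_0h$. By the Cauchy–Schwarz inequality,

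$$\mu(\varphi u)\ge c_0h-\sqrt\kappa\,h\ge c_0h/2.$$

So the integral of $\varphi$ over one of the sets $H(x)$, $H(y)$ has modulus at least $c_0h/4$. For a suitable sign, $\nu_\pm$ gives this set probability at least $\alpha+c_0h/16=\alpha+2\varepsilon$. Then $v(\mu)-v(\nu_\pm)\ge2\varepsilon$, which contradicts (8). □

REMARK 3.7. The choice $\beta=1$ gives one fixed program for which the lower bound holds for all small $\varepsilon$. The choice $\beta=\varepsilon/c$ gives $\alpha\le\varepsilon/c$. Together with (3), it shows that the worst-case number of test functions over admissible programs with $\alpha\le\varepsilon/c$ is $\varepsilon^{-m+o(1)}$. We do not know whether the exponent $m$ suffices for all $\alpha$.

REMARK 3.8. The class $\mathcal G$ has to depend on $\mu$. Take $X=\Xi=[0,1]$ and $H(x)=\{x\}$. For any finite $\mathcal G$, there are two distinct Dirac measures that are arbitrarily close in $d_{\mathcal G}$. Each has optimal value $0$, while their average has optimal value $1/2$.

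**4. Empirical approximations.** Since the estimates of §3 hold for every perturbation, they apply to sampling schemes for which only the error of each single integral is controlled. No entropy condition on $\mathcal F$ is needed. Let $\mu_n$ be a random probability measure on $\Xi$. The value $v(\mu_n)$ is measurable, because it is the increasing limit in $l$ of $\min_x\mu_nf^l(\cdot,x)$, which is a minimum of finitely many random variables.

PROPOSITION 4.1. (i) *Let $f$ be as in Theorem* 3.2, *$\sigma\in(0,1]$ and $\delta>0$. If $\mathbb E(\mu_ng-\mu g)^2\le\sigma^2$ for every test function $g$, then*

$$\mathbb E|v(\mu)-v(\mu_n)|\le C_\delta\,\sigma^{1/(m+1+\delta)}.$$

*Under this hypothesis alone, no such bound holds with an exponent larger than $2/(m+1)$.*

(ii) *Let $f$ be a minimum of $K$ admissible integrands, $n\ge2$ and $c_1>0$. Assume that $\mathbb P(|\mu_ng-\mu g|>t)\le2\exp(-c_1nt^2)$ for every test function $g$ and all $t>0$. Then, with probability at least $1-1/n$,*

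$$|v(\mu)-v(\mu_n)|\le C'(\log n)^{1/2}n^{-1/2},$$

*where $C'$ depends only on $m$, $K$ and $c_1$.*

PROOF. (i) For any finite class, $\mathbb E\,d_{\mathcal G}(\mu,\mu_n)\le\sigma(\#\mathcal G)^{1/2}$. Theorem 3.2, with $2\delta$ in place of $\delta$, therefore bounds the expected error by $\varepsilon+C_\delta\sigma\varepsilon^{-m-\delta}$. Choose $\varepsilon=\sigma^{1/(m+1+\delta)}$.

For the second assertion, use the model (7) with $\beta=1$ and small $h$. Take the random probability measure $(1-w_x)\mu$, with $x$ uniform on $X_0$. By (9), it satisfies the hypothesis with $\sigma^2=\pi^{m-1}h^{m+1}$. It gives the set $H((x',x_m+h))$ probability $\alpha+c_0h$, so the optimal value changes by at least $c_0h$.

(ii) Apply Theorem 3.4 with $d=0$ and $\varepsilon=n^{-1/2}$. Then $\#\mathcal G$ is polynomial in $n$, and a union bound over $\mathcal G$ gives the assertion. □

Part (i) applies with $\sigma^2=1/n$ to pairwise independent samples with law $\mu$. It also applies to Latin hypercube samples (Owen 1997). Part (ii) yields, in the Ky Fan metric, the rate for optimal values in Proposition 4.2 of Rachev and Römisch (2002). For the integrands considered here and without expectation constraints, it does so with no entropy condition and with the tail bound in place of independence.
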